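\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{float}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\w}{\mathbf{w}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dist}{\operatorname{dist}}

\title{How Much Formal Verification Tightens PAC Bounds:\\ A Law of Robustness for Deep Networks with Arbitrary Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The classical Probably Approximately Correct (PAC) bound for a ReLU network with $W$ parameters and $L$ layers is vacuous until the sample size exceeds about $WL$. Formal verification certifies a whole ball around a data point, so one may hope that it lowers this threshold. In high dimension, however, such balls have negligible probability mass. The law of robustness of Bubeck and Sellke suggests that they should still help, but it assumes a global Lipschitz bound and weights of polynomial size.

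We determine the value of verification up to logarithmic factors, with no restriction on the weights. For data drawn from clusters that concentrate at scale $\sigma$, verifying the training points at radius $r$ divides the complexity term by a factor of order $r^2/\sigma^2$, which can be as large as the dimension. A construction shows that this is sharp in $W$, $L$ and $r$. We also prove the law of robustness for ReLU networks of every depth with arbitrary real weights. The proofs rest on a new structural theorem: under every input distribution, ReLU classifiers have bracketing entropy $O(WL\log(W/\eta))$ at accuracy $\eta$, the same order as the bound on their VC dimension.
\end{abstract}

\section{Introduction}

Two kinds of evidence can be offered for a neural network in a safety-critical system. A PAC bound relates its error on a sample to its error on the data distribution. A formal verifier proves that its prediction is constant on a neighbourhood of a given input. The second statement is much stronger than a single test, and we would like to know how much it contributes to the first.

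For a network that fits its $m$ training points, a PAC bound has the form
$$\text{true error}\leq\frac{\text{complexity}}{m}.$$
For ReLU networks with $W$ parameters and $L$ layers the complexity is $WL$ up to logarithms \cite{bhlm}, so the bound is vacuous for over-parameterised models. Walker and Lomuscio \cite{wl} proposed to tighten PAC bounds by verifying regions around data points. They treat a network and a region that are independent of the sample, and their gain is governed by the probability mass of the region. That mass is usually tiny. Under a Gaussian distribution with variance $\sigma^2$ in each of $d$ coordinates, $m$ balls of radius $\sigma\sqrt d/2$ have total mass at most $me^{-d/4}$.

We show that such balls are nevertheless very informative, even when they surround the training points. Suppose that the data consist of clusters that concentrate at scale $\sigma$. Call the fraction of training points that fail verification at radius $r$ the verified error. Then, with high probability, all choices of real weights satisfy
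$$\text{true error}\leq\text{verified error}+\frac{\sigma^2}{r^2}\cdot\frac{\text{complexity}}{m}+\text{terms independent of the network}.$$
In the example above the complexity is divided by a factor of order $d$. We show that the factor $r^2/\sigma^2$ is optimal up to logarithms.

The difficulty is again the small mass of the balls. VC theory replaces a network by one of a few representatives that agrees with it on most inputs. The inputs where they disagree depend on the network, and they may include every verified ball. We need a stronger approximation, in which all networks with the same representative agree outside \emph{one} small set. Our main technical result is that for ReLU networks this approximation, known as bracketing, costs no more than the usual one. It also removes the assumption of polynomially bounded weights from the law of robustness \cite{bs} for ReLU networks of every depth.

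After discussing earlier work, we fix notation in Section~\ref{sec:prelim}. Section~\ref{sec:main} proves the bracketing theorem, derives the generalisation bounds and the law of robustness, and shows that the gain is sharp. Section~\ref{sec:conclusion} concludes. The geometric lemma behind the bracketing theorem is proved in Section~\ref{sec:lemmas}.

\subsection{Related Work}

Xu and Mannor \cite{xm} derive generalisation from robustness. Their bounds involve a covering number of the input space, which is typically exponential in the dimension. Bounds on adversarial Rademacher complexity \cite{xiao} depend on weight norms, and their complexity terms grow with the radius. In \cite{ew}, verification is applied to the training algorithm in order to certify its stability. We verify only the trained network.

Bubeck, Li and Nagaraj \cite{bln} conjectured that a two-layer network with $n$ neurons and arbitrary weights needs a Lipschitz constant of order $\sqrt{m/n}$ to fit $m$ randomly labelled points on the sphere. Bubeck and Sellke \cite{bs} proved such a law at every depth when the weights are polynomially bounded, and deduced that Lipschitz models generalise better. They also showed, with a specially designed three-layer model, that some restriction is needed for general function classes. Shmalo \cite{shmalo} removed the restriction, up to a logarithm, for two-layer networks with piecewise linear activation. Von Berg et al.\ \cite{berg} extended the law to finite classes of discontinuous classifiers by using the distance to the decision boundary. The link between concentration and the distance to an error set appears in \cite{mdm}. Our probabilistic arguments follow \cite{bs,berg,mdm}. What is new is the reduction of deep networks with unrestricted weights to a finite family to which those arguments apply.

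VC classes have finite bracketing numbers \cite{an}, but these cannot be bounded in terms of the VC dimension \cite{vh}. For halfspaces in $\R^d$, Braverman et al.\ \cite{bkms} obtained $(d/\eta)^{O(d)}$, and this extends to polytopes and, by linearisation, to polynomial threshold functions \cite{hrs}. Linearising a depth-$L$ network would put $W^L$ in the exponent. Polynomial partitioning \cite{guth} handles algebraic hypersurfaces directly, but with constants that grow rapidly with the number of variables. Our proof uses maximum-volume bases, also called barycentric spanners \cite{ak}, and it infers signs from comparisons, as in the point location algorithms of \cite{klm}.

To our knowledge, neither the bracketing bound nor a law of robustness for unrestricted ReLU networks of depth three or more was known.

\section{Preliminaries}\label{sec:prelim}

\subsection{PAC Bounds}

Let $\mathcal{X}$ be a Borel subset of $\R^d$, with distances measured in any fixed norm, and let $\mathcal{Y}$ be a set of $K$ labels. A \emph{ReLU architecture} has $U$ units arranged in $L\leq U$ layers. The pre-activation $u(x,\w)$ of a unit is an affine combination of the coordinates of $x$ and of the outputs $\max(u'(x,\w),0)$ of units $u'$ in earlier layers. Every weight and bias is an affine function of the parameter vector $\w\in\R^W$. This allows skip connections, fixed weights and shared weights. When all weights and biases are free, $U\leq W$. We never restrict the size of $\w$.

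Write $s(x,\w)\in\{-1,0,1\}^U$ for the vector of signs of the pre-activations. The classifier $h_{\w}(x)\in\mathcal{Y}$ is a fixed function of $s(x,\w)$. The usual argmax rule has this form if the pairwise differences of the logits are counted as units. For regression, $f_{\w}(x)$ is the pre-activation of a unit in the last layer.

Given $s\in\{-1,0,1\}^U$, replace the output of each unit $u'$ by its pre-activation if $s_{u'}=1$ and by zero otherwise. Each pre-activation then becomes a polynomial $p_{u,s,x}$ in $\w$ of degree at most $L$, and
\begin{equation}\label{eq:poly}
u(x,\w)=p_{u,s,x}(\w)\quad\text{whenever $s$ agrees with $s(x,\w)$ on the layers before $u$.}
\end{equation}

Let $S=\{(x_i,y_i)\}_{i=1}^m$ be drawn independently from a distribution $\mathcal{D}$ on $\mathcal{X}\times\mathcal{Y}$. The true error is $R(\w)=\mathbb{P}_{(x,y)\sim\mathcal{D}}(h_{\w}(x)\neq y)$, and $\hat R(\w)$ is the error on $S$. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences. The following bound is our point of comparison.

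\begin{theorem}[\cite{bhlm}]\label{thm:vc}
Binary ReLU classifiers with $W\geq2$ free weights and biases and $L$ layers have VC dimension at most $CWL\log W$. Hence, with probability at least $1-\delta$, every $\w$ satisfies
$$R(\w)\leq\hat R(\w)+C\sqrt{\frac{WL\log W+\log(1/\delta)}{m}}.$$
\end{theorem}

\subsection{Verification}

A point $(x,y)$ is \emph{verified at radius $r$} if $h_{\w}(x')=y$ for all $x'\in\mathcal{X}$ with $\|x'-x\|<r$. The \emph{verified error} $\hat R_r(\w)$ is the fraction of points of $S$ that are not verified at radius $r$. A sound but incomplete verifier can only overestimate $\hat R_r(\w)$, so our bounds apply to its output too.

\section{Tightening PAC Bounds by Verifying the Training Sample}\label{sec:main}

We first state our assumption on the data. Theorem~\ref{thm:cells} then reduces all networks of a given architecture to a finite family. From it we obtain a tighter bound in Theorem~\ref{thm:tight}, exponentially small error and failure probability in Theorem~\ref{thm:confidence}, and the law of robustness in Theorem~\ref{thm:law}. Theorem~\ref{thm:sharp} gives the matching construction.

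\subsection{Problem Formalisation}

Some assumption on $\mathcal{D}$ is necessary. If a finite set is shattered with non-zero outputs, then each labelling persists on small balls. Rescaling the inputs and the input weights makes these balls as large as we like. On the rescaled set, verification therefore gives no protection against overfitting.

We use the assumption of \cite{bs}. A distribution on $\mathcal{X}$ is \emph{$\sigma$-concentrated} if every $1$-Lipschitz function $\phi$ is integrable and satisfies
$$\E\, e^{t(\phi-\E\phi)}\leq e^{t^2\sigma^2/2}\quad\text{for all }t\in\R.$$
For the Euclidean norm, examples are Gaussians with covariance at most $\sigma^2I$, their images under $1$-Lipschitz maps, and the uniform distribution on the unit sphere with $\sigma=O(1/\sqrt d)$ \cite{ledoux}. We say that $\mathcal{D}$ has \emph{$k$ clusters at scale $\sigma$} if its marginal on $\mathcal{X}$ is a mixture $\sum_{j=1}^k\pi_j\mu_j$ of $\sigma$-concentrated distributions. Nothing is assumed about the labels. In proofs we generate each sample point by drawing a hidden index $j_i\sim\pi$, then $x_i\sim\mu_{j_i}$, and then $y_i$ from its conditional law given $x_i$.

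Let $\mu$ be $\sigma$-concentrated and let $E$ be a non-empty Borel set. The function $\phi=\dist(\cdot,E)$ is $1$-Lipschitz and vanishes on $E$. For independent $x_1,\dots,x_m\sim\mu$ and $t\geq0$, Chernoff's bound gives
\begin{equation}\label{eq:conc}
\mu(E)\leq\exp\left(-\frac{(\E\phi)^2}{2\sigma^2}\right),\qquad
\mathbb{P}\left(\frac1m\sum_{i=1}^m\phi(x_i)\geq\E\phi+t\right)\leq\exp\left(-\frac{mt^2}{2\sigma^2}\right).
\end{equation}
A verified point is far from the inputs that receive a different label, so \eqref{eq:conc} suggests that those inputs are rare. However, the set of such inputs depends on the sample through $\w$. To apply \eqref{eq:conc} we need a short list of sets, fixed in advance, one of which is contained in that set and has almost all of its mass.

\subsection{Bracketing Networks with Arbitrary Weights}

The next theorem supplies this list. It makes no assumption on the distribution.

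\begin{theorem}\label{thm:cells}
There is an absolute constant $C_1$ with the following property. Fix a ReLU architecture, a Borel probability measure $\mu$ on $\mathcal{X}$ and $\eta\in(0,1)$, and let
$$\Gamma(\eta)=C_1WL\log\left(\frac{2WU}{\eta}\right).$$
Then $\R^W$ can be partitioned into at most $e^{\Gamma(\eta)}$ cells such that each cell $\mathcal{C}$ has a Borel set $G\subseteq\mathcal{X}$ with $\mu(G)\geq1-\eta$ and
$$s(x,\w)=s(x,\w')\quad\text{for all }x\in G\text{ and all }\w,\w'\in\mathcal{C}.$$
\end{theorem}

\begin{proof}
We first construct an ordinary cover, following \cite{dudley,bhlm}. Fix $M$ inputs. Once the signs of the earlier layers at these inputs are given, \eqref{eq:poly} and Lemma~\ref{lem:warren}\footnote{Lemmas~\ref{lem:warren}, \ref{lem:net} and \ref{lem:cutting} are in Section~\ref{sec:lemmas}.} leave at most $(22LUM)^W$ possibilities for the signs of the next layer. So the network has at most $(22LUM)^{WL}$ sign patterns on the $M$ inputs.

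Call $\w$ and $\w'$ \emph{separated} if $\mu\{x:s(x,\w)\neq s(x,\w')\}>\eta/2$. Suppose that $\w_1,\dots,\w_n$ are pairwise separated, with $n\geq3$, and draw $M=\lceil(4/\eta)\log n\rceil\leq(5/\eta)\log n$ inputs from $\mu$. A given pair has the same pattern on these inputs with probability at most $n^{-2}$. For some choice of inputs all $n$ patterns therefore differ, and
$$\log n\leq WL\log\left(\frac{110LU\log n}{\eta}\right)\leq WL\log\left(\frac{220WL^2U}{\eta}\right)+\frac{\log n}{2}.$$
The last step uses $\log t\leq t$ at $t=(\log n)/(2WL)$. Thus there is a maximal separated family, and it has $\log n\leq CWL\log(2WU/\eta)$. Assign each $\w$ to a member $\w_i$ from which it is not separated.

Now fix $i$. For an input $x$ and a unit $u$, write $p_{u,x}=p_{u,s(x,\w_i),x}$. Let $\nu$ be the law of the polynomial $p_{u,x}$ when $x\sim\mu$ and $u$ is uniform. Apply Lemma~\ref{lem:cutting} to $\nu$ with $q=L$ and $\varepsilon=\eta/(2U)$. Here $N\leq(W+1)^L$, so the logarithm of the number of parts is at most
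$$CW\left(L\log(W+1)+\log(2LU/\eta)\right)\leq CWL\log(2WU/\eta).$$
Our cells are the non-empty intersections of these parts with the set of parameters assigned to $\w_i$, for $i=1,\dots,n$. There are at most $e^{\Gamma(\eta)}$ of them if $C_1$ is large enough.

Take such a cell $\mathcal{C}$ and a point $\w_0\in\mathcal{C}$. Let $\mathcal{G}$ be the set of polynomials that Lemma~\ref{lem:cutting} provides for the corresponding part, and put
$$G=\{x:\ s(x,\w_0)=s(x,\w_i)\text{ and }p_{u,x}\in\mathcal{G}\text{ for every unit }u\}.$$
Then $\mu(G)\geq1-\eta/2-U\varepsilon=1-\eta$. For $x\in G$ and $\w\in\mathcal{C}$ we prove $s(x,\w)=s(x,\w_i)$ layer by layer. If this holds on the layers before $u$, then \eqref{eq:poly} gives $u(x,\w)=p_{u,x}(\w)$. It also gives $u(x,\w_0)=p_{u,x}(\w_0)$. These two values have the same sign because $p_{u,x}\in\mathcal{G}$. By the definition of $G$, that is also the sign of $u(x,\w_i)$.
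\end{proof}

Theorem~\ref{thm:cells} says that all classifiers in a cell agree outside a single set of mass at most $\eta$. Their $L^1(\mu)$ bracketing number is therefore at most $e^{\Gamma(\eta)}$. For fixed small $\eta$ and $C\leq L\leq W^{0.99}$ the order $WL\log W$ cannot be improved, because some architectures shatter that many points \cite{bhlm} and $\mu$ may be uniform on them.

The proof uses only \eqref{eq:poly}. For a fixed piecewise polynomial activation, \eqref{eq:poly} holds after adding a unit for each breakpoint of each neuron, with a degree that depends only on the activation and the depth. At fixed depth, Theorems~\ref{thm:cells}--\ref{thm:law} therefore hold for these activations as well, with different constants.

\subsection{Improving Bound Tightness}

\begin{theorem}\label{thm:tight}
Let $\mathcal{D}$ have $k$ clusters at scale $\sigma$. Let $m\geq3$, $r\geq4\sigma$ and $\delta\in(0,1)$. With probability at least $1-\delta$, every $\w\in\R^W$ satisfies
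$$R(\w)\leq\hat R_r(\w)+\frac{16\sigma^2}{r^2}\cdot\frac{C_1WL\log(2WUkm)+\log(2/\delta)}{m}+\xi,$$
where the following remainder does not depend on the architecture:
$$\xi=\sqrt{\frac{k\log(K+1)+\log(2/\delta)}{2m}}+(K+1)e^{-r^2/(16\sigma^2)}+\frac1m.$$
\end{theorem}

\begin{proof}
Put $\lambda=r^2/(16\sigma^2)\geq1$. Apply Theorem~\ref{thm:cells} to $\frac1k\sum_j\mu_j$ with $\eta=1/(km)$. The set $G$ of every cell then has $\mu_j(G)\geq1-1/m\geq2/3$ for all $j$.

Fix a cell. For a label $a$, the set $E_a=\{x\in G:h_{\w}(x)\neq a\}$ is the same for all $\w$ in the cell. Since $E_a\cup E_b=G$ for $a\neq b$, at most one label $a$ has $\mu_j(E_a)<e^{-2\lambda}$. Call it $a_j$, and put $a_j=\bot$ if there is none. For any label $a\neq a_j$, the first part of \eqref{eq:conc} gives $\E_{\mu_j}\dist(x,E_a)\leq r/2$. The second part, for a single point, then gives
$$\mu_j\{x:\dist(x,E_a)\geq r\}\leq e^{-2\lambda}.$$

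Call sample point $i$ \emph{exceptional} if $\dist(x_i,E_a)\geq r$ for some label $a\neq a_{j_i}$, and let $Z$ be the number of exceptional points. Each point is exceptional independently with probability at most $Ke^{-2\lambda}$. Hence
$$\E\, e^{\lambda Z}\leq(1+Ke^{-\lambda})^m\leq\exp(mKe^{-\lambda}).$$
By Markov's inequality and a union bound, with probability at least $1-\delta/2$ every cell has
\begin{equation}\label{eq:exceptional}
\lambda Z\leq mKe^{-\lambda}+\Gamma(\eta)+\log(2/\delta).
\end{equation}
There are at most $(K+1)^k$ vectors $(a_1,\dots,a_k)$. By Hoeffding's inequality, with probability at least $1-\delta/2$ all of them satisfy
\begin{equation}\label{eq:rule}
\mathbb{P}(y\neq a_j)\leq\frac{\#\{i:y_i\neq a_{j_i}\}}{m}+\sqrt{\frac{k\log(K+1)+\log(2/\delta)}{2m}},
\end{equation}
where $(j,x,y)$ is a fresh draw.

Suppose that both events hold, and take any $\w$ together with its cell. If point $i$ is verified at radius $r$, then $\dist(x_i,E_{y_i})\geq r$. So either $y_i=a_{j_i}$ or the point is exceptional, and the count in \eqref{eq:rule} is at most $m\hat R_r(\w)+Z$. If a fresh point has $y=a_j$ and is misclassified, then $x\in E_{a_j}$ or $x\notin G$. Therefore
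$$R(\w)\leq\mathbb{P}(y\neq a_j)+e^{-2\lambda}+1/m.$$
Substituting \eqref{eq:rule} and \eqref{eq:exceptional}, and using $\lambda\geq1$, proves the claim.
\end{proof}

The bound is uniform in $\w$, so the network may be trained on $S$, even with the verifier in the training loop. The mass of the verified region does not appear. Up to logarithms, the complexity term of Theorem~\ref{thm:vc} is small when $m\gg WL$, while that of Theorem~\ref{thm:tight} is small when $m\gg WL\sigma^2/r^2$. For $\sigma=1/\sqrt d$ and constant $r$, this allows $WL$ to be almost as large as $md$.

\subsection{Improving Bound Confidence}

Testing $m$ points cannot certify an error much below $1/m$. When a class forms a single cluster, verification can do so, and with exponentially high confidence. The verifier may now report a different radius at each point.

\begin{theorem}\label{thm:confidence}
Fix a label $y$ and $r>0$, and draw $x_1,\dots,x_m$ independently from a $\sigma$-concentrated distribution $\mu$. With probability at least $1-\exp(-mr^2/(16\sigma^2))$ the following holds for every $\w\in\R^W$. If the points $(x_i,y)$ are verified at radii $r_i\geq0$ whose average is at least $r$, then
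$$\mu\{x:h_{\w}(x)\neq y\}\leq2WU\exp\left(-\frac{mr^2}{16C_1\sigma^2WL}\right)+\exp\left(-\frac{r^2}{8\sigma^2}\right).$$
\end{theorem}

\begin{proof}
Let $\eta$ be the first term on the right. We may assume $\eta<1$, and then $\Gamma(\eta)=mr^2/(16\sigma^2)$. For each cell of Theorem~\ref{thm:cells}, let $E=\{x\in G:h_{\w}(x)\neq y\}$, which does not depend on the choice of $\w$ in the cell. The error of each such $\w$ is at most $\eta+\mu(E)$, so we need only consider cells with $E\neq\emptyset$. For these put $\phi=\dist(\cdot,E)$.

By \eqref{eq:conc}, outside an event of probability at most $\exp(\Gamma(\eta)-mr^2/(8\sigma^2))$, all these cells have $\frac1m\sum_i\phi(x_i)<\E\phi+r/2$. For the cell of $\w$, verification gives $\phi(x_i)\geq r_i$. Hence $\E\phi>r/2$, and \eqref{eq:conc} gives $\mu(E)\leq\exp(-r^2/(8\sigma^2))$.
\end{proof}

Beyond the threshold $m\approx WL\log(WU)\,\sigma^2/r^2$, the certified error falls exponentially in $m$ until it reaches the order of $e^{-r^2/(8\sigma^2)}$.

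\subsection{The Law of Robustness}

Theorem~\ref{thm:cells} also gives the law of \cite{bs}, in its original regression form, without a bound on the weights.

\begin{theorem}\label{thm:law}
Let $\mathcal{D}$ be a distribution on $\mathcal{X}\times[-1,1]$ with $k$ clusters at scale $\sigma$ and noise level $v=\E\operatorname{Var}(y\mid x)$. Let $\varepsilon,\delta\in(0,1)$ and $m\geq C(k+\log(1/\delta))/\varepsilon^2$. With probability at least $1-\delta$, every $\w\in\R^W$ with $\frac1m\sum_i(f_{\w}(x_i)-y_i)^2\leq v-\varepsilon$ has Lipschitz constant on $\mathcal{X}$ at least
$$\Lambda=\frac{c\,\varepsilon}{\sigma}\sqrt{\frac{m}{WL\log(2WUk/\varepsilon)+\log(1/\delta)}}.$$
\end{theorem}

\begin{proof}
Let $g_{\w}$ be $f_{\w}$ clipped to $[-1,1]$. Clipping increases neither the loss nor the Lipschitz constant. Put $\eta=\varepsilon/64$, and add to the last layer the units $f_{\w}-t$ for $t\in\eta\mathbb{Z}\cap[-1,1]$. Apply Theorem~\ref{thm:cells} to this architecture and to $\frac1k\sum_j\mu_j$, with accuracy $\eta/k$. The logarithm of the number of cells is at most $CWL\log(2WUk/\varepsilon)$. Two functions $g_{\w}$ from the same cell differ by at most $\eta$ on $G$, and $\mu_j(G)\geq1-\eta$ for all $j$.

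Discard every $\w$ for which $f_{\w}$ is not $\Lambda$-Lipschitz. For each cell that remains non-empty, let $g_-$ and $g_+$ be the pointwise infimum and supremum of its functions $g_{\w}$. Both are $\Lambda$-Lipschitz. Writing $\E_j$ for expectation under $\mu_j$, the gap $b=g_+-g_-$ has $\E_jb\leq3\eta$.

Let $\bar y_i=\E[y_i\mid x_i]$ and $z_i=y_i-\bar y_i\in[-2,2]$. For $\w$ in the cell we have $z_ig_{\w}(x_i)\leq z_ig_-(x_i)+2b(x_i)$, so
\begin{equation}\label{eq:split}
\begin{split}
\frac1m\sum_iz_ig_{\w}(x_i)\leq{}&\frac1m\sum_iz_i\big(g_-(x_i)-\E_{j_i}g_-\big)+\frac2m\sum_i\big(b(x_i)-\E_{j_i}b\big)\\
&+\frac1m\sum_{j=1}^k\Big|\sum_{i:j_i=j}z_i\Big|+6\eta.
\end{split}
\end{equation}
Given $(j_i,x_i)$ the variable $z_i$ has mean zero, so convexity gives $\E[e^{tz_i}\mid j_i,x_i]\leq\cosh(2t)$. By concentration, the summands of the first average are therefore sub-Gaussian with variance proxy $4\Lambda^2\sigma^2$. The variables $2(b(x_i)-\E_{j_i}b)$ have proxy $16\Lambda^2\sigma^2$. So each of the first two terms exceeds $\varepsilon/32$ with probability at most $\exp(-m\varepsilon^2/(2^{15}\Lambda^2\sigma^2))$. If $c$ is small enough, then with probability at least $1-\delta/2$ this happens for no cell.

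The third term does not depend on the cell. Its mean is at most $\frac1m\sum_j\sqrt{m\pi_j}\leq\sqrt{k/m}$, and changing one sample point changes it by at most $4/m$. By McDiarmid's inequality and the assumption on $m$, it is at most $\varepsilon/32$ with probability at least $1-\delta/4$. By Hoeffding's inequality, $\frac1m\sum_i(y_i^2-\bar y_i^2)\geq v-\varepsilon/2$ with probability at least $1-\delta/4$.

On these events the right side of \eqref{eq:split} is at most $3\varepsilon/16$. Since $(y_i-g)^2\geq y_i^2-\bar y_i^2-2z_ig$ for every real $g$, each $\Lambda$-Lipschitz network has loss at least $v-\varepsilon/2-3\varepsilon/8>v-\varepsilon$.
\end{proof}

On the unit sphere, with free weights and constant $\varepsilon$ and $\delta$, the bound is of order $\sqrt{md/(WL\log W)}$. For two layers and $n$ neurons it is of order $\sqrt{m/(n\log(nd))}$, which is the bound conjectured in \cite{bln} up to the logarithm.

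\subsection{Evaluation of Results}

Table~\ref{tab:comparison} compares our results with earlier ones.

\begin{table}[H]
\centering
\caption{Sample size above which the complexity term is small, omitting logarithms and terms that do not depend on the architecture.}
\label{tab:comparison}
\begin{tabular}{|l|l|l|l|l|}
\hline
Result & Depth & Weights & Robustness required & Sample size\\
\hline
\cite{bhlm} & any & any & none & $WL$\\
\cite{bs} & any & polynomial & globally $(1/r)$-Lipschitz & $WL\sigma^2/r^2$\\
\cite{shmalo} & two & any & globally $(1/r)$-Lipschitz & $W\sigma^2/r^2$\\
Theorem~\ref{thm:law} & any & any & globally $(1/r)$-Lipschitz & $WL\sigma^2/r^2$\\
Theorem~\ref{thm:tight} & any & any & radius $r$ at the sample & $WL\sigma^2/r^2$\\
\hline
\end{tabular}
\end{table}

The threshold $WL\sigma^2/r^2$ for verification is optimal up to logarithms, for depths ranging from a constant to order $\sqrt m$. To show this we combine a distance-sensitive Bloom filter \cite{km} with the bit extraction technique of \cite{bhlm}.

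\begin{theorem}\label{thm:sharp}
Let $m\geq2$, $r\geq\sigma$, $1\leq T\leq\sqrt m$ and $d\geq C(r/\sigma)^2\log^3m$. There is a ReLU architecture with at most $CT$ layers and at most
$$C\,\frac mT\cdot\frac{r^2}{\sigma^2}\log^2m$$
units, weights and biases that has the following property. Draw $x_1,\dots,x_m$ independently from $\mu=N(0,\sigma^2I_d)$. With probability at least $0.99$, for every choice of $y_1,\dots,y_m\in\{0,1\}$ there is a $\w$ such that all $(x_i,y_i)$ are verified at Euclidean radius $r$ and $\mu\{x:h_{\w}(x)=0\}\geq0.99$.
\end{theorem}

\begin{proof}
We may assume that $T$ is a power of two. Put $b=\lceil\log_2(100m)\rceil$, $\tau=\sigma/(100b)$ and $n=\lceil16r^2/\tau^2\rceil$. Choose $n$ disjoint blocks of $b$ coordinates. For each block form a table indexed by sign strings of length $b$. An entry is $1$ if some $x_i$ with $y_i=1$ has that string on the block, and $0$ otherwise.

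Let $[t]=\max(t,0)-\max(t-1,0)$. The network maps each coordinate $t$ of a block to $[1/2+t/\tau]$, which is its sign bit when $|t|\geq\tau/2$. It reads these bits as a row $a\in\{1,\dots,2^b/T\}$ and a column $j\in\{1,\dots,T\}$ of the table. If row $a$ has entries $\beta_1,\dots,\beta_T$, we store $\theta_a=\sum_{\ell}2\beta_\ell3^{-\ell}$. Piecewise linear interpolation computes $a\mapsto\theta_a$ with $O(2^b/T)$ weights. Starting from $\theta=\theta_a$, the steps $\beta_\ell=[3\theta-1]$ and $\theta\leftarrow3\theta-2\beta_\ell$ recover the entries with $O(T)$ layers and weights. The block outputs $[\sum_\ell\max(\beta_\ell-|j-\ell|,0)]$.

This output always lies in $[0,1]$. It equals the table entry when all coordinates of the block have absolute value at least $\tau/2$. Each block uses $O(b+2^b/T+T)=O(m/T)$ units, weights and biases. The network predicts $1$ exactly when the $n$ outputs sum to more than $n/2$.

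Call a block \emph{bad} for $x_i$ if a coordinate of $x_i$ in it has absolute value below $\tau$, or if another sample point has the same string on it. This has probability at most $b\tau/\sigma+m2^{-b}\leq0.02$, independently over the blocks. By Hoeffding's inequality, with probability at least $1-me^{-n/10}\geq0.99$ every $x_i$ has fewer than $n/4$ bad blocks. A perturbation of norm at most $r$ moves a coordinate by more than $\tau/2$ in at most $4r^2/\tau^2\leq n/4$ blocks. So more than half of the blocks still output $y_i$, and the point is verified.

Finally, fix the sample and draw a fresh $x\sim\mu$. Each block outputs $0$ with probability at least $0.98$, independently. Hence $h_{\w}(x)=0$ with probability at least $1-e^{-n/10}\geq0.99$.
\end{proof}

Suppose that the true label is always $1$. The network of Theorem~\ref{thm:sharp} then has verified error zero and true error at least $0.99$, with $WL=O(m(r/\sigma)^2\log^2m)$. Theorem~\ref{thm:confidence} excludes this, with high probability, when $WL\log(2WU)\leq c\,m(r/\sigma)^2$.

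\section{Conclusion}\label{sec:conclusion}

For concentrated clusters, a training point verified at radius $r$ offsets as much network complexity as about $r^2/\sigma^2$ ordinary training points, and up to logarithms it offsets no more. The upper bound holds for ReLU networks of any depth with arbitrary real weights, as does the law of robustness. Both follow from a distribution-free bracketing bound of the same order as the VC bound.

\subsection{Future Work}

Our constants are not optimised, and the scale $\sigma$ is assumed rather than estimated. Numerical certificates would require progress on both points. The assumption of few concentrated clusters is also strong, although Theorem~\ref{thm:cells} does not use it and can be combined with weaker ones. On the theoretical side, our proof does not cover activations such as the sigmoid. We also do not know whether Theorem~\ref{thm:tight} holds for every hypothesis class with $WL$ replaced by the VC dimension.

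\begin{thebibliography}{99}

\bibitem{bhlm} P.~L. Bartlett, N.~Harvey, C.~Liaw and A.~Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. \emph{Journal of Machine Learning Research}, 20, 2019.

\bibitem{wl} T.~Walker and A.~Lomuscio. Tightening the evaluation of PAC bounds using formal verification results. arXiv preprint, 2024.

\bibitem{bs} S.~Bubeck and M.~Sellke. A universal law of robustness via isoperimetry. \emph{Journal of the ACM}, 70, 2023.

\bibitem{xm} H.~Xu and S.~Mannor. Robustness and generalization. \emph{Machine Learning}, 86, 2012.

\bibitem{xiao} J.~Xiao, R.~Sun, Q.~Long and W.~J. Su. Bridging the gap: Rademacher complexity in robust and standard generalization. In \emph{COLT}, 2024.

\bibitem{ew} L.~Elmecker-Plakolm and M.~Wicker. Certification-enhanced generalization bounds. arXiv:2610.06238, 2026.

\bibitem{bln} S.~Bubeck, Y.~Li and D.~Nagaraj. A law of robustness for two-layers neural networks. In \emph{COLT}, 2021.

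\bibitem{shmalo} Y.~Shmalo. A law of robustness for two-layer neural networks with arbitrary weights. arXiv preprint, 2026.

\bibitem{berg} J.~von Berg, A.~Fono, M.~Datres, S.~Maskey and G.~Kutyniok. The price of robustness: stable classifiers need overparameterization. arXiv preprint, 2026.

\bibitem{mdm} S.~Mahloujifar, D.~I. Diochnos and M.~Mahmoody. The curse of concentration in robust learning: evasion and poisoning attacks from concentration of measure. In \emph{AAAI}, 2019.

\bibitem{an} T.~M. Adams and A.~B. Nobel. Uniform approximation of Vapnik--Chervonenkis classes. \emph{Bernoulli}, 18, 2012.

\bibitem{vh} R.~van Handel. The universal Glivenko--Cantelli property. \emph{Probability Theory and Related Fields}, 155, 2013.

\bibitem{bkms} M.~Braverman, G.~Kol, S.~Moran and R.~R. Saxena. Convex set disjointness, distributed learning of halfspaces, and LP feasibility. arXiv preprint, 2019.

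\bibitem{hrs} N.~Haghtalab, T.~Roughgarden and A.~Shetty. Smoothed analysis of online and differentially private learning. In \emph{NeurIPS}, 2020.

\bibitem{guth} L.~Guth. Polynomial partitioning for a set of varieties. \emph{Mathematical Proceedings of the Cambridge Philosophical Society}, 159, 2015.

\bibitem{ak} B.~Awerbuch and R.~Kleinberg. Online linear optimization and adaptive routing. \emph{Journal of Computer and System Sciences}, 74, 2008.

\bibitem{klm} D.~M. Kane, S.~Lovett and S.~Moran. Generalized comparison trees for point-location problems. In \emph{ICALP}, 2018.

\bibitem{ledoux} M.~Ledoux. \emph{The Concentration of Measure Phenomenon}. American Mathematical Society, 2001.

\bibitem{dudley} R.~M. Dudley. Central limit theorems for empirical measures. \emph{Annals of Probability}, 6, 1978.

\bibitem{km} A.~Kirsch and M.~Mitzenmacher. Distance-sensitive Bloom filters. In \emph{ALENEX}, 2006.

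\bibitem{warren} H.~E. Warren. Lower bounds for approximation by nonlinear manifolds. \emph{Transactions of the American Mathematical Society}, 133, 1968.

\bibitem{gj} P.~W. Goldberg and M.~R. Jerrum. Bounding the Vapnik--Chervonenkis dimension of concept classes parameterized by real numbers. \emph{Machine Learning}, 18, 1995.

\bibitem{behw} A.~Blumer, A.~Ehrenfeucht, D.~Haussler and M.~K. Warmuth. Learnability and the Vapnik--Chervonenkis dimension. \emph{Journal of the ACM}, 36, 1989.

\end{thebibliography}

\section{Appendix}

\subsection{Supporting Lemmas}\label{sec:lemmas}

We use weak forms of two classical results. Signs take values in $\{-1,0,1\}$.

\begin{lemma}[\cite{warren,gj}]\label{lem:warren}
Let $M,q,n\geq1$. Any $M$ real polynomials of degree at most $q$ in $n$ variables take at most $(22qM)^n$ distinct sign vectors on $\R^n$.
\end{lemma}

The positivity sets of quadratic forms on $\R^N$ have VC dimension at most $N^2$ \cite{dudley}. The $\varepsilon$-net theorem therefore gives the following.

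\begin{lemma}[\cite{behw}]\label{lem:net}
Let $\nu$ be a Borel probability measure on $\R^N$ and let $\varepsilon\in(0,1)$. There is a set of at most $CN^2/\varepsilon^2$ points that meets $\{Q>0\}$ for every quadratic form $Q$ with $\nu\{Q>0\}>\varepsilon$.
\end{lemma}

The next lemma is the core of the paper. Its point is that the dimension $N$ of the space of polynomials appears in the base of the bound and not in the exponent.

\begin{lemma}\label{lem:cutting}
Let $\mathcal{P}$ be the space of real polynomials of degree at most $q\geq1$ in $W\geq1$ variables, and let $N=\dim\mathcal{P}$. Let $\nu$ be a Borel probability measure on $\mathcal{P}$ and let $\varepsilon\in(0,1/2)$. Then $\R^W$ can be partitioned into at most $(Nq/\varepsilon)^{CW}$ parts with the following property. For each part there is a Borel set $\mathcal{G}\subseteq\mathcal{P}$ with $\nu(\mathcal{G})\geq1-\varepsilon$ such that every $p\in\mathcal{G}$ has constant sign on the part.
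\end{lemma}

\begin{proof}
For a basis $e_1,\dots,e_N$ of $\mathcal{P}$, write $p=\sum_ac_a(p)e_a$. Call the basis \emph{adapted} to $(p,\w)$ if
$$|c_a(p)e_a(\w)|\leq2|p(\w)|\quad\text{for every }a.$$
This means that the expansion of $p(\w)$ involves little cancellation. We show that a short list of bases suffices for all $\w$, and that in an adapted basis the sign of $p$ can be inferred from a few comparisons.

\medskip\noindent\emph{Step 1: a finite test set.}
Identify $\mathcal{P}$ with $\R^N$. Apply Lemma~\ref{lem:net} with accuracy $\varepsilon/(2N)$ and add a basis of $\mathcal{P}$. This gives a spanning list $p_1,\dots,p_M$ with $M\leq CN^4/\varepsilon^2$.

Suppose that a basis is adapted to $(p_j,\w)$ for every $j$. For each $a$, the map $p\mapsto(c_a(p)e_a(\w))^2-4p(\w)^2$ is a quadratic form on $\mathcal{P}$ that is positive at no $p_j$. Its positivity set thus has mass at most $\varepsilon/(2N)$. Summing over $a$ gives
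\begin{equation}\label{eq:adapted}
\nu\{p:\text{the basis is adapted to }(p,\w)\}\geq1-\varepsilon/2.
\end{equation}

\medskip\noindent\emph{Step 2: a short list of bases.}
Let $\Omega$ be the set of $(\w,t)\in\R^{W+1}$ with $p_j(\w)+t\neq0$ for all $j$. For $(\w,t)\in\Omega$, let $V$ be the $M\times N$ matrix whose $j$th row is the coefficient vector of $p_j$ divided by the number $p_j(\w)+t$. This matrix has rank $N$. Let
$$\Pi=V(V^\top V)^{-1}V^\top$$
be the orthogonal projection onto its column space. The entries of $V$ are unbounded, but those of $\Pi$ lie in $[-1,1]$.

Multiplying $V$ by the scalar $\prod_j(p_j(\w)+t)$ does not change $\Pi$, and it turns the entries of $V$ into polynomials of degree at most $Mq$. By Cramer's rule, each entry of $\Pi$ is then a ratio of polynomials in $(\w,t)$ of degree at most $2NMq$, with a denominator that is positive on $\Omega$. Put $\gamma=1/(2(N+1)M)$. Comparing every entry of $\Pi$ with every multiple of $\gamma$ in $[-1,1]$ amounts to finding the signs of $M^2(2/\gamma+1)$ polynomials. By Lemma~\ref{lem:warren}, these signs split $\Omega$ into at most $(Nq/\varepsilon)^{CW}$ pieces. On each piece, every entry of $\Pi$ varies by at most $\gamma$.

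Fix a piece and one point in it, with matrices $V_0$ and $\Pi_0$. Choose a set $B$ of $N$ rows that maximises $|\det(V_0)_B|$. Then $(p_a)_{a\in B}$ is a basis of $\mathcal{P}$, which we attach to the piece. By Cramer's rule, all entries of $A_0=V_0(V_0)_B^{-1}$ have absolute value at most $1$. Every vector $\mathbf{z}$ in the column space of $V_0$ equals $A_0\mathbf{z}_B$, so
\begin{equation}\label{eq:maxvol}
\|\mathbf{z}\|_\infty\leq\|\mathbf{z}_B\|_1.
\end{equation}

Now take any point $(\w,t)$ of the piece, with matrices $V$ and $\Pi$. The rows of $V_B$ are non-zero multiples of those of $(V_0)_B$, so $A=VV_B^{-1}$ is defined. A column $\mathbf{v}$ of $A$ satisfies $\Pi\mathbf{v}=\mathbf{v}$ and $\|\mathbf{v}_B\|_1=1$. For $\mathbf{z}=\Pi_0\mathbf{v}$ we therefore have $\|\mathbf{v}-\mathbf{z}\|_\infty=\|(\Pi-\Pi_0)\mathbf{v}\|_\infty\leq M\gamma\|\mathbf{v}\|_\infty$. By \eqref{eq:maxvol},
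$$\|\mathbf{v}\|_\infty\leq\|\mathbf{z}_B\|_1+M\gamma\|\mathbf{v}\|_\infty\leq1+(N+1)M\gamma\|\mathbf{v}\|_\infty=1+\tfrac12\|\mathbf{v}\|_\infty.$$
So all entries of $A$ have absolute value at most $2$. Row $j$ of the identity $V=AV_B$ says that $c_a(p_j)(p_a(\w)+t)=A_{ja}(p_j(\w)+t)$. Hence, throughout the piece,
\begin{equation}\label{eq:shifted}
|c_a(p_j)|\,|p_a(\w)+t|\leq2|p_j(\w)+t|\quad\text{for all }a\in B\text{ and all }j.
\end{equation}

For any $\w\in\R^W$, the points $(\w,1/n)$ lie in $\Omega$ for all large $n$, and infinitely many of them lie in one piece. Taking the limit in \eqref{eq:shifted} shows that the basis of this piece is adapted to $(p_j,\w)$ for every $j$. Assign $\w$ to one such basis. Then \eqref{eq:adapted} holds for each $\w$ and its basis, and at most $(Nq/\varepsilon)^{CW}$ bases are used.

\medskip\noindent\emph{Step 3: comparisons within one basis.}
Fix one of these bases and denote it by $e_1,\dots,e_N$. For $a\neq b$ and $\tau>0$ define
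$$\theta_{ab}(p,\tau)=\frac{\tau|c_a(p)|}{\tau|c_a(p)|+|c_b(p)|},$$
with value $0$ if $c_a(p)=0$. This is a continuous non-decreasing function of $\tau$ with values in $[0,1]$, and so is its mean $F_{ab}(\tau)$ over $p\sim\nu$. Put $\alpha=1/(20N)$ and $\beta=\alpha\varepsilon/(2N^2)$. For each multiple of $\beta$ in $(0,1)$ that $F_{ab}$ attains, choose one point at which it is attained. These points, at most $1/\beta$ in number, cut $(0,\infty)$ into open intervals on each of which $F_{ab}$ varies by at most $\beta$. By monotonicity, the oscillation of $\theta_{ab}(p,\cdot)$ on such an interval has mean at most $\beta$. By Markov's inequality, it exceeds $\alpha$ with $\nu$-probability at most $\varepsilon/(2N^2)$.

Split the parameters assigned to the basis according to the signs of all $e_a(\w)$ and of all $e_a(\w)^2-\tau^2e_b(\w)^2$, where $\tau$ runs over the cut points of the pair $(a,b)$. These are at most $N+N^2/\beta$ polynomials of degree at most $2q$. By Lemma~\ref{lem:warren}, doing this for every basis produces at most $(Nq/\varepsilon)^{CW}$ parts in total. This is our partition.

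Fix a part and a point $\w_0$ in it. If $e_a$ and $e_b$ are non-zero on the part, then the ratio $|e_a(\w)/e_b(\w)|$ is either constant there or stays in one of the intervals. Let $\mathcal{G}$ be the set of $p$ such that the basis is adapted to $(p,\w_0)$ and, for every pair $(a,b)$ of the second kind, $\theta_{ab}(p,\cdot)$ has oscillation at most $\alpha$ on the corresponding interval. By \eqref{eq:adapted} and a union bound over the pairs, $\nu(\mathcal{G})\geq1-\varepsilon$.

Let $p\in\mathcal{G}$. If all terms $c_a(p)e_a(\w_0)$ vanish, then they vanish throughout the part, and so does $p$. Otherwise choose $b$ to maximise $|c_b(p)e_b(\w_0)|$, and for $\w$ in the part put
$$\rho_a(\w)=\frac{c_a(p)e_a(\w)}{|c_b(p)e_b(\w)|}.$$
The sign of $p(\w)$ is that of $\sum_a\rho_a(\w)$. Since the basis is adapted to $(p,\w_0)$, we have $|\sum_a\rho_a(\w_0)|\geq1/2$.

Each $\rho_a$ has constant sign on the part, and $\rho_b$ is constant. If $a\neq b$ and $\rho_a\neq0$, then
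$$|\rho_a(\w)|=\frac{\theta}{1-\theta},\qquad\text{where }\theta=\theta_{ab}\left(p,\left|\frac{e_a(\w)}{e_b(\w)}\right|\right).$$
Here $\theta\leq1/2$ at $\w_0$, and $\theta$ varies by at most $\alpha\leq1/20$ on the part. The map $\theta\mapsto\theta/(1-\theta)$ is $5$-Lipschitz on $[0,0.55]$, so $|\rho_a(\w)-\rho_a(\w_0)|\leq5\alpha$. The sum $\sum_a\rho_a$ therefore changes by at most $5N\alpha=1/4$, and it keeps its sign on the whole part.
\end{proof}

\end{document}
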